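# Cut-off phenomena for noisy stochastic gradient descent with convex losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how abruptly noisy stochastic gradient descent forgets its starting point. For smooth convex losses we prove that the total variation distance to equilibrium has a cut-off whenever $t_{\rm mix}/(\rho\,t_{\rm rel})\to\infty$, where $\rho$ compares the total noise in one step with the injected Gaussian noise. The estimates are dimension-free, allow convex constraints and step sizes up to $2/L$ for $L$-smooth losses, and need no strong convexity. For exact gradients $\rho=1$, so Peres' product condition implies cut-off for the unadjusted Langevin algorithm. For stochastic gradients we show that the product condition can fail to imply cut-off and that the factor $\rho$ is optimal. When the gradient noise is moderate, we also prove that the equilibrium satisfies a Poincaré inequality whose constant is comparable to the largest variance of a 1-Lipschitz function.

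## 1 Introduction

In this paper we ask when a noisy gradient algorithm reaches equilibrium abruptly, in a period that is negligible compared to its running time. We treat the algorithm as a composition of random maps that do not increase distances, with Gaussian noise inserted between them. The main proofs use no other property of the losses. In particular they need neither reversibility nor a formula for the equilibrium.

### 1.1 Background

Stochastic gradient Langevin dynamics (Welling and Teh, 2011) is the recursion
$$X_n=X_{n-1}-h\nabla V_{z_n}(X_{n-1})+\sqrt{2h}\,\xi_n,$$
where $V_{z_n}$ is the loss on a random minibatch and $\xi_n$ is a standard Gaussian vector. With exact gradients it is the unadjusted Langevin algorithm, and with a projection it is a basic algorithm of private learning. For convex losses on a domain of diameter $D$, Altschuler and Talwar (2023) showed that the worst possible mixing time is of order $D^2/h$. Such a bound does not describe how a given chain converges.

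A sequence of Markov chains has a *cut-off* if the distance to equilibrium falls from near 1 to near 0 in a window much shorter than the mixing time (Aldous and Diaconis, 1986). Peres proposed the *product condition* $t_{\rm mix}/t_{\rm rel}\to\infty$ as a criterion, where $t_{\rm rel}$ is the relaxation time. It is not sufficient in general, see Levin and Peres (2017, Chapter 18), and the problem is to find the classes of chains for which it is.

Salez (2025) proved that it suffices for non-negatively curved diffusions, which include the Langevin diffusion in a convex potential. Pedrotti and Salez (2025) gave a proof by optimal transport and extended the result to the proximal sampler. These two samplers are reversible and have a log-concave equilibrium. For unadjusted Langevin algorithms, the recent preprint arXiv:2612.45645 obtains cut-off from distant starting points, with a window of order $(\alpha h)^{-1}\log(1/\varepsilon)$ in terms of a strong convexity parameter $\alpha$. To our knowledge the question has remained open for convex losses and stochastic gradients.

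One difficulty is that little is known about the equilibrium of the algorithm. Vempala and Wibisono (2019) take its isoperimetry as a hypothesis in their Rényi divergence bounds. Altschuler and Talwar (2022) prove that it has sub-exponential tails when the potential is convex, and describe its isoperimetry as an open question.

### 1.2 Our contribution

We determine the correct form of the product condition for noisy stochastic gradient descent. From Pedrotti and Salez (2025) we take the plan of converting overlap with equilibrium into a transport bound and then using the smoothing effect of the noise. Their transport inequality needs Poincaré inequalities, which minibatch noise can make very poor. We use only variances of Lipschitz functions. The main new estimate, Proposition 6, says that the chain approaches equilibrium at a constant speed in transport distance, whatever the minibatch noise.

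Our results are as follows:

- Cut-off occurs whenever $t_{\rm mix}/(\rho\,t_{\rm rel})\to\infty$. Here $\rho\le 1+h\Sigma^2/2$ and $\Sigma^2$ is the variance of the stochastic gradient (Theorem 8).
- The factor $\rho$ and the order of our bound on the window cannot be improved, even for Huber losses on the line (Theorem 14).
- With exact gradients or moderate gradient noise, the equilibrium satisfies a Poincaré inequality. Its constant is comparable to the largest variance of a 1-Lipschitz function. If the bias of the algorithm is below a fixed threshold, it is at most a constant times the Poincaré constant of the target (Theorem 10).

## 2 The dynamics of noisy gradient descent

A map $T:\mathbb R^d\to\mathbb R^d$ is *non-expansive* if $|Tx-Ty|\le|x-y|$ in the Euclidean norm. Let $T_1,T_2,\dots$ be independent copies of a random non-expansive map $T$. Let $\xi_1,\xi_2,\dots$ be standard Gaussian vectors, independent of each other and of the maps. For $\sigma>0$ we consider
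$$X_n=T_nX_{n-1}+\sigma\xi_n. \tag{1}$$
We write $P$ for the transition kernel, so that $Pf(x)=E f(Tx+\sigma\xi)$, and $\mu f$ for $\int f\,d\mu$. The set $\mathrm{Lip}_1$ of 1-Lipschitz functions is preserved by $P$.

**Example 1.** Let $V_z$ be a random convex function with $L$-Lipschitz gradient, and let $V=EV_z$, with $\nabla V=E\nabla V_z$. Let $\Pi$ be the projection onto a closed convex set $K$, and assume that $E|\nabla V_z-\nabla V|^2\le\Sigma^2$ on $K$. For $g=\nabla V_z(x)-\nabla V_z(y)$, the co-coercivity inequality $|g|^2\le L\langle g,x-y\rangle$ gives
$$|x-y-hg|^2\le|x-y|^2-h(2-hL)\langle g,x-y\rangle. \tag{2}$$
Hence $T=(I-h\nabla V_z)\circ\Pi$ is non-expansive for $0<h\le 2/L$. We take $\sigma^2=2h$.

For $K=\mathbb R^d$ this is the recursion of the introduction, and its *target* is $\pi_0\propto e^{-V}$. In general $\Pi X_n$ is the projected algorithm. It is a function of $X_n$, and $X_{n+1}$ is obtained from it by a Markov kernel. The mixing times of the two processes therefore differ by at most one.

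**Example 2.** A neural network layer with a weight matrix of spectral norm at most one and a 1-Lipschitz activation is non-expansive. So (1) also describes networks with noise injection and with tied or i.i.d. weights, $n$ being the depth.

**Standing assumption.** The kernel $P$ has a stationary law $\pi$ with finite second moment.

By non-expansiveness, every $P^n(x,\cdot)$ then has a finite second moment. In Example 1 the assumption holds if $K$ is bounded, since $P$ is Feller and $E|Tx|^2$ is bounded.

It also holds if $K=\mathbb R^d$, $h<2/L$, $e^{-V}$ is integrable and the gradient noise has bounded fourth moments. To see this, put the origin at a minimizer of $V$. Then $\langle\nabla V(x),x\rangle\ge c|x|$ for large $x$, and (2) applied to $V$ gives $E|Tx+\sigma\xi|^4\le|x|^4-c'|x|^3+C$. This drift inequality yields a stationary law with finite third moment.

## 3 Framework and strategy

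Let $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. Fix a set $S$ of starting points, possibly a single point, and define
$$\Delta(n)=\sup_{x\in S}\|P^n(x,\cdot)-\pi\|_{TV},\qquad t(\varepsilon)=\min\{n:\Delta(n)\le\varepsilon\}.$$
The *mixing time* is $t_{\rm mix}=t(1/4)$, which we assume finite. For $0<\varepsilon<1/2$ the *window* is $w(\varepsilon)=t(\varepsilon)-t(1-\varepsilon)$. A sequence of chains has a *cut-off* if $w(\varepsilon)=o(t_{\rm mix})$ for every such $\varepsilon$. All the data, including $d$ and $S$, may vary along the sequence.

Since $P$ need not be reversible, we define the *relaxation time* by
$$t_{\rm rel}=\inf\{k\ge1:\operatorname{Var}_\pi(P^kf)\le e^{-2}\operatorname{Var}_\pi f\ \text{ for all } f\in L^2(\pi)\}.$$
It is at most a constant times the inverse spectral gap of $P^*P$. The *Poincaré constant* $C_P(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\mu|\nabla f|^2$ for all Lipschitz $f$. The *spread* $s(\mu)$ is given by
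$$s(\mu)^2=\sup_{f\in \mathrm{Lip}_1}\operatorname{Var}_\mu f.$$
Thus $s(\mu)^2$ is bounded both by $C_P(\mu)$ and by the trace of the covariance of $\mu$. We set
$$s=s(\pi),\qquad \tau=\frac{s^2}{\sigma^2},\qquad \rho=\sup_x\frac{s(P(x,\cdot))^2}{\sigma^2}.$$
Testing with a linear function shows that $\tau\ge1$ and $\rho\ge1$. Conditioning on $T$ and using the Gaussian Poincaré inequality gives
$$\rho\le 1+\sigma^{-2}\sup_xE|Tx-ETx|^2. \tag{3}$$
So $\rho=1$ for a deterministic map, and $\rho\le1+h\Sigma^2/2$ in Example 1.

Finally, for laws with a finite first moment, let
$$W(\mu,\mu')=\min_{X\sim\mu,\,Y\sim\mu'}E|X-Y|=\sup_{f\in\mathrm{Lip}_1}(\mu f-\mu'f).$$

The proof of cut-off has three steps:

1. After $n$ iterations the spread is at most $\sigma\sqrt{\rho n}$.
2. Once the chain overlaps with $\pi$, its distance $W$ to $\pi$ is at most of the order of the two spreads.
3. From then on, $W$ decreases at a speed of order at least $\sigma^2/s$ until the chain has mixed.

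## 4 Smoothing estimates

The first lemma is privacy amplification by iteration, due to Feldman et al. (2018). We include a proof by the change of measure coupling of Arnaudon et al. (2006).

**Lemma 3.** *Let $(X_k)$ start at $x$. Let $y\in\mathbb R^d$, $n\ge1$ and $D=|x-y|/(\sigma\sqrt n)$. There is a random variable $Z>0$ with $EZ=1$ such that*
$$P^nf(y)=E[Zf(X_n)],\qquad EZ^q\le e^{q(q-1)D^2/2}\quad(q\ge1)$$
*for every $P^n(y,\cdot)$-integrable $f$. Moreover,*
$$\|P^n(x,\cdot)-P^n(y,\cdot)\|_{TV}\le D/2, \tag{4}$$
$$|P^nf(y)|^2\le e^{D^2}P^n(f^2)(x), \tag{5}$$
$$|P^nf(y)-P^nf(x)|^2\le(e^{D^2}-1)\operatorname{Var}_{P^n(x,\cdot)}f. \tag{6}$$

**Proof.** Put $Y_0=y$ and, for $1\le k\le n$,
$$u_k=\frac{T_kX_{k-1}-T_kY_{k-1}}{n-k+1},\qquad Y_k=T_kY_{k-1}+\sigma\xi_k+u_k.$$
Then $X_k-Y_k=(n-k)u_k$. By induction $|u_k|\le|x-y|/n$, and $Y_n=X_n$. Define
$$Z=\exp\Big(-\sum_{k\le n}\frac{\langle u_k,\xi_k\rangle}{\sigma}-\sum_{k\le n}\frac{|u_k|^2}{2\sigma^2}\Big).$$
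Given the maps, $u_k$ depends only on $\xi_1,\dots,\xi_{k-1}$. After weighting by $Z$, the maps therefore keep their law, and the vectors $\xi_k+u_k/\sigma$ are independent standard Gaussians, independent of the maps. Under the weighted law $(Y_k)$ is thus the chain started at $y$, which gives the formula for $P^nf(y)$.

Since $\sum|u_k|^2/\sigma^2\le D^2$, the variable $Z^q$ is at most $e^{q(q-1)D^2/2}$ times an exponential martingale of mean one. Also $E[-\log Z]\le D^2/2$, so Pinsker's inequality gives (4). The Cauchy–Schwarz inequality, applied with $Z$ and with $Z-1$, gives (5) and (6). ∎

By (4), the law $\pi$ is unique and the chain converges to it from every point.

**Lemma 4.** *We have $t_{\rm rel}\le5C_P(\pi)/\sigma^2$.*

**Proof.** Let $c=C_P(\pi)/\sigma^2\ge1$ and let $f$ be bounded. By (4), $Pf$ is Lipschitz. Letting $y\to x$ in (6) gives $\sigma^2|\nabla Pf(x)|^2\le\operatorname{Var}_{P(x,\cdot)}f$ almost everywhere. Hence
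$$\operatorname{Var}_\pi Pf\le c\,(\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf).$$
By density, $P$ contracts variances on $L^2(\pi)$ by the factor $c/(1+c)\le e^{-1/(1+c)}$. So $t_{\rm rel}\le\lceil2(1+c)\rceil\le5c$. ∎

## 5 Metric estimates

The next lemma supplies the first two steps of the strategy. The variance recursion is as in Ollivier (2009), and (8) is an elementary counterpart of the transport inequality of Pedrotti and Salez (2025).

**Lemma 5.** *For every $x$ and $n\ge1$,*
$$s(P^n(x,\cdot))^2\le n\rho\sigma^2,\qquad \tau\le2\rho\,t_{\rm rel}. \tag{7}$$
*If $\|\mu-\mu'\|_{TV}\le1-\varepsilon$, then*
$$W(\mu,\mu')\le\frac{s(\mu)+s(\mu')}{\sqrt\varepsilon}. \tag{8}$$

**Proof.** For $f\in\mathrm{Lip}_1$, the law of total variance gives
$$\operatorname{Var}_{\mu P}f\le\operatorname{Var}_\mu Pf+\rho\sigma^2. \tag{9}$$
Iterating from a point mass proves the first bound in (7). Iterating from $\pi$ gives $\operatorname{Var}_\pi f\le e^{-2}\operatorname{Var}_\pi f+t_{\rm rel}\rho\sigma^2$, which proves the second.

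For (8), let $\lambda$ be the common part $\mu\wedge\mu'$, normalized to mass one. Then $\lambda\le\mu/\varepsilon$, so
$$|\lambda f-\mu f|^2\le\lambda\big((f-\mu f)^2\big)\le s(\mu)^2/\varepsilon.$$
The same holds for $\mu'$, and the triangle inequality concludes. ∎

For the third step, consider a segment from an equilibrium point to the current point. The noise essentially erases a piece of length $\sigma\sqrt k$ at the equilibrium end within $k$ iterations. The remaining piece cannot grow, because the maps are non-expansive.

**Proposition 6.** *Let $\mu$ have a finite first moment, let $k\ge1$ and put $r=\sigma\sqrt k$. There is a number $a\ge\|\mu P^k-\pi\|_{TV}$ such that*
$$W(\mu P^k,\pi)\le W(\mu,\pi)-ra+s\sqrt{2a}.$$

**Proof.** Let $(X,Y)$ be an optimal coupling of $\mu$ and $\pi$. Put $D=\min\{1,|X-Y|/r\}$ and $a=ED$. By (4), $\|\mu P^k-\pi\|_{TV}\le a$.

Let $Y'$ be the point of the segment $[Y,X]$ at distance $rD$ from $Y$. Then $E|X-Y'|=W(\mu,\pi)-ra$. Fix $f\in\mathrm{Lip}_1$. Since $P^kf\in\mathrm{Lip}_1$,
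$$E|P^kf(X)-P^kf(Y')|\le W(\mu,\pi)-ra.$$
Write $v(y)=\operatorname{Var}_{P^k(y,\cdot)}f$. By stationarity, $\pi v\le\operatorname{Var}_\pi f\le s^2$. As $e^{D^2}-1\le2D$ on $[0,1]$, inequality (6) gives
$$E|P^kf(Y')-P^kf(Y)|\le E\sqrt{2D\,v(Y)}\le s\sqrt{2a}.$$
Add the two estimates, note that $EP^kf(Y)=\pi f$, and take the supremum over $f$. ∎

## 6 Main results

We now combine these estimates, first in general and then under additional assumptions on the noise or on the losses.

### 6.1 Convex models

Inequality (4) alone gives a mixing time that is quadratic in the initial distance. The dependence is in fact at most linear.

**Theorem 7.** *Let $\mu$ have a finite first moment, let $W_0=W(\mu,\pi)$ and let $0<\varepsilon<1$. The first $n$ with $\|\mu P^n-\pi\|_{TV}\le\varepsilon$ is bounded by each of*
$$\frac{9\tau}{\varepsilon}+\frac{6W_0\sqrt\tau}{\sigma\varepsilon^{3/2}}\qquad\text{and}\qquad\Big(2+\log\frac1\varepsilon\Big)t_{\rm rel}+\frac{3W_0\sqrt{t_{\rm rel}}}{\sigma\varepsilon}.$$

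**Proof.** Take $k=\lceil8\tau/\varepsilon\rceil\le9\tau/\varepsilon$, so that $r=\sigma\sqrt k\ge s\sqrt{8/\varepsilon}$. If $a>\varepsilon$ then $s\sqrt{2a}\le ra/2$. By Proposition 6, a block of $k$ steps that ends at total variation distance greater than $\varepsilon$ decreases $W$ by at least $r\varepsilon/2$. There are at most $2W_0/(r\varepsilon)$ such blocks. The required time is therefore at most $k+2W_0\sqrt k/(\sigma\varepsilon)$, which gives the first bound.

The second bound adapts the argument of Pedrotti and Salez (2025). We may assume $W_0>0$ and $t_{\rm rel}<\infty$. Let $(X,Y)$ be an optimal coupling of $\mu$ and $\pi$, and let $\delta=2W_0/\varepsilon$. Put $X'=X$ if $|X-Y|\le\delta$ and $X'=Y$ otherwise. By Markov's inequality, the law $\mu'$ of $X'$ satisfies $\|\mu-\mu'\|_{TV}\le\varepsilon/2$. By (5), for bounded $g$ and $k\ge1$,
$$|\mu'P^kg|\le e^{\delta^2/(2k\sigma^2)}\|g\|_{L^2(\pi)}.$$
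Apply this to $g=P^{jt_{\rm rel}}(1_A-\pi(A))$, whose norm is at most $e^{-j}/2$, with
$$k=\Big\lceil\frac{\delta\sqrt{t_{\rm rel}}}{\sigma}\Big\rceil,\qquad j=\Big\lceil\frac{\delta^2}{2k\sigma^2}+\log\frac1\varepsilon\Big\rceil.$$
It follows that $\|\mu P^{k+jt_{\rm rel}}-\pi\|_{TV}\le\varepsilon$, and $k+jt_{\rm rel}$ is at most the second bound. ∎

This leads to our main theorem.

**Theorem 8.** *Let $t_*=\rho\min\{\tau,t_{\rm rel}\}$. For every chain of the form (1), every set of starting points and every $0<\varepsilon<1/2$,*
$$w(\varepsilon)\le\frac{11\,t_*+6\sqrt{t_*\,t_{\rm mix}}}{\varepsilon^2}.$$
*In particular, a sequence of such chains has a cut-off if $t_{\rm mix}/t_*\to\infty$. In Example 1 the product condition implies cut-off whenever $h\Sigma^2$ is bounded.*

**Proof.** Let $n=t(1-\varepsilon)\le t_{\rm mix}$, let $x\in S$ and put $\mu=P^n(x,\cdot)$. By Lemma 5,
$$W(\mu,\pi)\le\sigma(\sqrt{\rho n}+\sqrt\tau)/\sqrt\varepsilon.$$
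The first bound of Theorem 7 gives
$$w(\varepsilon)\le\varepsilon^{-2}\big(11\tau+6\sqrt{\rho\tau n}\big).$$
For the second we use $\tau\le2\rho t_{\rm rel}$ and $2+\log(1/\varepsilon)\le\varepsilon^{-2}$, and obtain
$$w(\varepsilon)\le\varepsilon^{-2}\big(6\sqrt\rho\,t_{\rm rel}+3\sqrt{\rho t_{\rm rel}n}\big).$$
Since $\rho\ge1$, the inequality follows. The last assertion uses (3). ∎

The criterion can be checked without computing the mixing time. Here is an instance that covers logistic and Huber regression without regularization.

**Corollary 9.** *In Example 1, let $K=\mathbb R^d$ and $|\nabla V|\le G$. Start at distance $R$ from the mean of $\pi$. There is a cut-off if $R/(\rho s(1+Gs))\to\infty$.*

**Proof.** The mean of $X_n$ moves by at most $hG$ per step. For $n=t_{\rm mix}$, Lemma 5 therefore gives $R\le nhG+2(\sigma\sqrt{\rho n}+s)$. If $n=O(\rho\tau)$ along a subsequence, then $h\tau=s^2/2$ yields $R=O(\rho s(1+Gs))$, contrary to the assumption. So Theorem 8 applies. ∎

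### 6.2 Isoperimetry of the equilibrium

For a log-concave measure, Milman (2009) proved that $C_P$ and $s^2$ agree up to universal constants. His proof uses the concavity of the isoperimetric profile, which is not available for $\pi$. We show that the conclusion holds nevertheless, provided that a single step satisfies a logarithmic Sobolev inequality:
$$\operatorname{Ent}_{P(x,\cdot)}(g^2)\le2\ell\sigma^2P(|\nabla g|^2)(x)\quad\text{for all $x$ and all bounded Lipschitz } g. \tag{10}$$
Here $\operatorname{Ent}_\mu F=\mu(F\log F)-\mu F\log\mu F$.

If $T$ is deterministic, (10) is the Gaussian inequality, with $\ell=1$. Chen et al. (2021) proved that the convolution of $N(0,\sigma^2I)$ with a law supported in a ball of radius $R$ satisfies this inequality with $\ell$ depending only on an upper bound for $R/\sigma$. So if $|\nabla V_z-\nabla V|\le G$ in Example 1, then $\ell$ depends only on an upper bound for $hG^2$. The following is proved in Appendix A.

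**Theorem 10.** *Assume (10). There is a constant $C$, depending only on $\ell$, such that:*

1. *$s^2\le C_P(\pi)\le Cs^2$;*
2. *$\tau/C\le t_{\rm rel}\le C\tau$;*
3. *$C_P(\pi)\le C\,C_P(\lambda)$ for every probability measure $\lambda$ with $\|\pi-\lambda\|_{TV}\le1/C$.*

In particular, for the unadjusted Langevin algorithm with a smooth log-concave target and any $h<2/L$, we have $C_P(\pi)\le C\operatorname{tr}\operatorname{Cov}(\pi)$ with a universal constant.

Taking $\lambda=\pi_0$ lets us state the product condition in terms of the target, exactly as for the diffusion.

**Corollary 11.** *In Example 1, let $K=\mathbb R^d$ and $|\nabla V_z-\nabla V|\le G$. Suppose that $hG^2$ is bounded and that $\|\pi-\pi_0\|_{TV}\to0$. There is a cut-off if $h\,t_{\rm mix}/C_P(\pi_0)\to\infty$.*

**Proof.** Both $\rho$ and $\ell$ are bounded, so Theorem 10 gives $t_*=O(C_P(\pi_0)/h)$. Now apply Theorem 8. ∎

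### 6.3 Strongly convex case

When the maps contract on average, the dependence on the gradient noise is only logarithmic.

**Theorem 12.** *Suppose that $E|Tx-Ty|\le(1-\kappa)|x-y|$ for all $x,y$, where $0<\kappa\le1$. Then*
$$w(\varepsilon)\le\frac1\kappa\Big(3+\frac12\log\frac{\rho}{\varepsilon^3}\Big).$$

**Proof.** Now $P$ contracts Lipschitz constants, and hence $W$, by the factor $1-\kappa$. By (9), all the laws $P^n(x,\cdot)$ and $\pi$ have spread at most $\sigma\sqrt{\rho/\kappa}$. At time $t(1-\varepsilon)$, inequality (8) gives $W\le2\sigma\sqrt{\rho/(\kappa\varepsilon)}$.

Run $j=\lceil(2\kappa)^{-1}\log(\rho/\varepsilon^3)\rceil$ more steps to contract $W$, and then $\lceil1/\kappa\rceil$ steps to apply (4). The total variation distance is then at most $e^{-\kappa j}\sqrt{\rho/\varepsilon}\le\varepsilon$. ∎

In Example 1 it suffices that the average loss $V$ be $\alpha$-strongly convex and that $h\le1/L$. Indeed, (2) then gives $E|Tx-Ty|^2\le(1-\alpha h)|x-y|^2$. This implies the standing assumption, by contraction in the quadratic transport distance, and allows $\kappa=\alpha h/2$. For $\rho=1$ the window has the order found in arXiv:2612.45645.

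In high dimension a distant start is not needed, as we show in Appendix B.

**Corollary 13.** *In Example 1, let $K=\mathbb R^d$ and let $V$ be $\alpha$-strongly convex, with $\alpha$ and $L$ fixed. Let $d\to\infty$ and $h\to0$ at arbitrary rates, with $h\Sigma^2$ bounded. Draw $x$ from $\pi_0$ and take $S=\{x\}$. Then $h\,w(\varepsilon)$ is bounded for each $\varepsilon$, while $h\,t_{\rm mix}\to\infty$ in probability.*

## 7 An example without cut-off

We now show that rare minibatches with large gradients can destroy the cut-off while the relaxation time stays bounded. Let $d=\sigma=1$ and $R\ge2$, and put
$$Tx=\operatorname{sign}(x)(|x|-a)_+,\qquad a=\begin{cases}R&\text{with probability }1/R,\\1&\text{otherwise.}\end{cases}$$
This is Example 1 with $h=1/2$ and $L=2$, the loss being twice the Huber function with threshold $a$. The standing assumption holds by Section 2.

**Theorem 14.** *For this chain $\tau\le400$ and $t_{\rm rel}\le2000$, while $\rho/R\to1$ as $R\to\infty$. Fix $M\ge1$ and start at $MR$. For $u>0$ with $M-u\notin\mathbb Z$,*
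$$\lim_{R\to\infty}\Delta(\lfloor uR\rfloor)=\mathbb P(u+N_u<M),$$
*where $N_u$ is a Poisson variable with mean $u$.*

For $M=1$ the limit is $e^{-u}$ on $(0,1)$ and zero afterwards. So $t_{\rm mix}\sim R\sim\rho$ and the product condition holds, but there is no cut-off. Consequently $\rho$ cannot be replaced in Theorem 8 by a function that is $o(\rho)$.

For large $M$, the limit at $u=M/2+z\sqrt M$ approaches $\Phi(-2\sqrt2z)$ by the central limit theorem, where $\Phi$ is the standard normal distribution function. The window is then of order $R\sqrt M$, which is the order of $\sqrt{t_*t_{\rm mix}}$.

**Proof.** The variance of $Tx$ is largest for $|x|\ge R$, where it equals $(R-1)^3/R^2$. By (3) and a linear test function, $\rho=1+(R-1)^3/R^2$.

Let $X\sim\pi$ be independent of $T$, and let $\varphi$ be the standard normal density. The law $\pi$ is symmetric and has density $p(x)=E\varphi(x-TX)$. Fix $x\ge0$ and put $g(y)=(y-x)_+$. We always have $g(Ty)\le g(y)$, and $g(Ty)\le g(y)-1$ when $y\ge x+1$. Also
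$$E(z+\xi)_+-z_+=\varphi(z)-|z|\Phi(-|z|)\le\varphi(z).$$
By stationarity,
$$\pi[x+1,\infty)\le Eg(X)-Eg(TX)=Eg(TX+\xi)-Eg(TX)\le p(x).$$
If $y\in[x,x+1]$ and $a=1$, then $|Ty-x|\le1$. Hence $p(x)\ge\frac12\varphi(1)\pi[x,x+1]$, and altogether $\pi[x,\infty)\le10p(x)$. For Lipschitz $f$ with $f(0)=0$,
$$\int_0^\infty f^2p\,dx=\int_0^\infty2ff'\,\pi[x,\infty)\,dx\le20\int_0^\infty|ff'|\,p\,dx.$$
The Cauchy–Schwarz inequality and symmetry give $C_P(\pi)\le400$. This bounds $\tau$, and Lemma 4 bounds $t_{\rm rel}$.

For the limit, let $A_n$ be the sum of the first $n$ thresholds, and take $n=\lfloor uR\rfloor$. Then $A_n/R$ converges in law to $u+N_u$, and $R^{-1}\sum_{k\le n}\xi_k\to0$ in probability. Since $Ty\ge y-a$, we have $X_n\ge MR-A_n+\sum_{k\le n}\xi_k$. Testing with the set $(\sqrt R,\infty)$, whose $\pi$-measure is at most $400/R$, proves the lower bound.

For the upper bound, fix $0<u'<u$ and put $n'=\lfloor u'R\rfloor$. Let $J$ be the first $k$ with $T_kX_{k-1}\le0$. On $\{J>n'\}$ we have $MR-A_{n'}+\sum_{k<n'}\xi_k>0$, so
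$$\limsup_{R\to\infty}\mathbb P(J>n')\le\mathbb P(u'+N_{u'}\le M).$$
On $\{J\le n'\}$, either $J=1$ or $X_{J-1}>\xi_{J-1}$. In both cases $|X_J|\le2\max_{k\le n'}|\xi_k|$, which is at most $R^{1/4}$ with probability tending to one. By (4),
$$\|P^m(y,\cdot)-\pi\|_{TV}\le\frac{|y|+20}{2\sqrt m}.$$
This tends to zero uniformly over $|y|\le R^{1/4}$ and $m\ge n-n'$. The strong Markov property now gives $\limsup\Delta(n)\le\mathbb P(u'+N_{u'}\le M)$. Let $u'\uparrow u$ and use $M-u\notin\mathbb Z$. ∎

## 8 Conclusion and outlook

For convex losses, the product condition implies cut-off for noisy gradient descent as long as the minibatch noise is at most comparable to the injected noise. Beyond that range it must be strengthened by the factor $\rho$. Under (10), the relaxation time is determined up to constants by how much Lipschitz statistics fluctuate at equilibrium.

We have not shown that the condition is necessary for cut-off. The usual argument for worst-case starting points relies on reversibility, and we do not know whether gradient structure can replace it. It would also be interesting to treat momentum methods, where the noise acts on only part of the state.

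## Appendix A. From spread to isoperimetry: Proof of Theorem 10

We use two standard consequences of a logarithmic Sobolev inequality $\operatorname{Ent}_\mu(g^2)\le2c\,\mu|\nabla g|^2$, see Bakry et al. (2014, Chapter 5). One is $C_P(\mu)\le c$. The other is Herbst's bound $\mu e^{\theta f}\le\exp(\theta\mu f+c\theta^2/2)$ for $f\in\mathrm{Lip}_1$. The first gives $1\le\rho\le\ell$.

We also need (10) for $n$ steps:
$$\operatorname{Ent}_{P^n(x,\cdot)}(g^2)\le2n\ell\sigma^2P^n(|\nabla g|^2)(x). \tag{11}$$
To prove it, let $F$ be bounded, Lipschitz and bounded away from zero, and write $I(F)=|\nabla F|^2/F$. Non-expansiveness gives $|\nabla PF|\le P|\nabla F|$ almost everywhere, so $I(PF)\le PI(F)$ by Cauchy–Schwarz. Null sets play no role, because the transition laws have densities. The identity
$$\operatorname{Ent}_{\mu P}F=\operatorname{Ent}_\mu PF+\int\operatorname{Ent}_{P(y,\cdot)}F\,d\mu(y)$$
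and induction give $\operatorname{Ent}_{P^n(x,\cdot)}F\le\frac12n\ell\sigma^2P^nI(F)(x)$. Take $F=g^2+c$ and let $c\downarrow0$.

### A.1 Exponential concentration

The first step applies the idea of Proposition 6 to functions. It replaces the use of the isoperimetric profile.

**Lemma 15.** *There is $b\ge s$, with $b/s$ depending only on $\ell$, such that $\pi e^{f/b}\le2$ for all $f\in\mathrm{Lip}_1$ with $\pi f=0$.*

**Proof.** Let $k=\lceil25\tau\rceil\le26\tau$, so that $\sigma\sqrt k\ge5s$. By Markov's inequality, the set $B=\{P^k(f^2)\le2s^2\}$ has $\pi(B)\ge1/2$. By (5), $|P^kf|\le\sqrt{2e}\,s\le3s$ within distance $5s$ of any point of $B$. Since $P^kf\in\mathrm{Lip}_1$,
$$P^kf\le3s+(\operatorname{dist}(\cdot,B)-5s)_+.$$
Let $m$ be the $\pi$-mean of $\operatorname{dist}(\cdot,B)$. This function vanishes on $B$, so Cauchy–Schwarz gives $m^2\le(s^2+m^2)/2$, that is, $m\le s$. Thus $f_1=\operatorname{dist}(\cdot,B)-m$ is a centered function in $\mathrm{Lip}_1$ with $P^kf\le\max\{3s,f_1-s\}$. Repeating the construction, we get centered functions $f_0=f,f_1,f_2,\dots$ in $\mathrm{Lip}_1$ with
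$$P^kf_j\le\max\{3s,\ f_{j+1}-s\}.$$

Put $\theta=1/(26\ell s)$ and $\gamma=e^{-\theta s/2}$. Then $k\ell\sigma^2\theta^2/2\le\theta s/2$, and Herbst's bound for (11) gives
$$P^ke^{\theta f_j}\le e^{\theta s/2}e^{\theta P^kf_j}\le2+\gamma e^{\theta f_{j+1}}.$$
Fix $N>0$ and let $m_j=\pi\big(\min\{N,\gamma^je^{\theta f_j}\}\big)$. Stationarity and Jensen's inequality yield $m_j\le2\gamma^j+m_{j+1}$. By Chebyshev's inequality,
$$m_j\le\gamma^{j/2}+N\pi(f_j>js/4)\le\gamma^{j/2}+16N/j^2\longrightarrow0.$$
Hence $m_0\le2/(1-\gamma)$. Letting $N\to\infty$ gives $\pi e^{\theta f}\le2/(1-\gamma)$. By Jensen's inequality we may take $b=\theta^{-1}\log_2(2/(1-\gamma))$. ∎

### A.2 Functions of small mass

The next step uses the Lipschitz property of $\sqrt{-\log P^nF}$, as in the work of Ledoux (2011) on diffusions.

**Lemma 16.** *Let $0\le F\le1$ and $a=\pi F>0$. Put $H=\log(3/a)$ and $n=\lceil32Hb^2/\sigma^2\rceil$. Then $\operatorname{Ent}_\pi(P^nF)\le a$.*

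**Proof.** The law $\pi$ and the transition laws have positive densities, so $U=\sqrt{-\log P^nF}$ is finite. Put $\eta=1/(\sigma\sqrt{2n})\le1/(8b\sqrt H)$. For $x\ne y$ let $\delta=\eta|x-y|$. Lemma 3, Hölder's inequality and $F\le1$ give, for $q>1$,
$$P^nF(y)\le e^{(q-1)\delta^2}P^nF(x)^{1-1/q}.$$
If $U(x)>\delta$, the choice $q=U(x)/\delta$ yields $U(y)\ge U(x)-\delta$. Otherwise that inequality is trivial. So $U$ is $\eta$-Lipschitz.

Let $m=\pi U$. By Lemma 15,
$$a=\pi e^{-U^2}\le e^{-m^2/4}+\pi(U<m/2)\le e^{-m^2/4}+2e^{-4m\sqrt H}.$$
If $m>2\sqrt H$, the right side is less than $3e^{-H}=a$. Therefore $m\le2\sqrt H$ and $4m\eta\le1/b$. Using $U^2\ge m^2+2m(U-m)$ and Lemma 15 again,
$$\pi\big((P^nF)^2\big)\le e^{-2m^2}\pi e^{-4m(U-m)}\le2e^{-2m^2}.$$
On the other hand $\operatorname{Var}_\pi U\le\eta^2s^2\le1/64$, so Jensen's inequality gives $a\ge e^{-m^2-1/64}$. Thus $\pi((P^nF)^2)\le ea^2$. One more use of Jensen's inequality gives
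$$\operatorname{Ent}_\pi(P^nF)\le a\log\frac{\pi((P^nF)^2)}{a^2}\le a. \qquad ∎$$

### A.3 The Poincaré inequality

Let $\Lambda=8e^{16}\ell b^2$. We claim that
$$\pi(g^2)\le\Lambda\,\pi|\nabla g|^2 \tag{12}$$
for every Lipschitz $g$ with $0\le g\le1$ and $\pi(g>0)\le\min\{1/2,\,16\pi(g^2)\}$. Write $a=\pi(g^2)$, which we may assume positive.

Suppose first that $a\le e^{-16}$. Take $H$ and $n\le33Hb^2/\sigma^2$ as in Lemma 16, with $F=g^2$. That lemma, the entropy identity for $P^n$ and (11) give
$$\operatorname{Ent}_\pi(g^2)\le a+66\ell b^2H\,\pi|\nabla g|^2.$$
We also have
$$\operatorname{Ent}_\pi(g^2)\ge a\log(1/a)-\pi(g>0)/e\ge a(\log(1/a)-6).$$
Since $\log(1/a)-7\ge H/2$, we get $a\le132\ell b^2\pi|\nabla g|^2$.

Suppose next that $a>e^{-16}$, and take $n=\lceil e^{16}\tau\rceil$. By (4), $\operatorname{Var}_\pi P^ng\le\tau/(4n)\le a/4$. The condition $\pi(g>0)\le1/2$ gives $\operatorname{Var}_\pi g\ge a/2$. The Poincaré inequality implied by (11) now yields
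$$a/4\le\operatorname{Var}_\pi g-\operatorname{Var}_\pi P^ng\le n\ell\sigma^2\pi|\nabla g|^2.$$
This proves (12).

We pass to general functions by the usual slicing argument. Let $u\ge0$ be bounded and Lipschitz, with $\pi(u>0)\le1/2$. For $j\in\mathbb Z$ put
$$p_j=\pi(u>2^j),\qquad g_j=\min\{1,(2^{-j}u-1)_+\}.$$
Then $\pi(g_j>0)=p_j$ and $\pi(g_j^2)\ge p_{j+1}$. Either $p_{j+1}\le p_j/16$, or (12) applies to $g_j$. In both cases,
$$p_{j+1}\le\frac{p_j}{16}+\Lambda4^{-j}\int_{\{2^j<u<2^{j+1}\}}|\nabla u|^2d\pi.$$
Multiply by $4^{j+1}$ and sum. The finite quantity $Q=\sum_j4^jp_j$ satisfies $Q\le Q/4+4\Lambda\pi|\nabla u|^2$. Hence $\pi(u^2)\le4Q\le22\Lambda\pi|\nabla u|^2$.

Apply this to the positive and negative parts of $f$ minus a median of $f$, and remove boundedness by truncation. We obtain $C_P(\pi)\le C_1s^2$, where $C_1=22\Lambda/s^2$ depends only on $\ell$. This proves assertion 1. Assertion 2 follows from Lemma 4, (7) and $\rho\le\ell$.

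For assertion 3, let $\delta=1/(16C_1)$, and suppose that $\|\pi-\lambda\|_{TV}\le\delta$ and $C_P(\lambda)<\infty$. Put $r=s(\lambda)/\sqrt\delta$. Given $f\in\mathrm{Lip}_1$, let $u=(|f-\lambda f|-r)_+$. Chebyshev's inequality under $\lambda$ gives $\pi(u>0)\le2\delta\le1/2$. Therefore
$$\pi(u^2)\le2\operatorname{Var}_\pi u\le2C_1s^2\pi(u>0)\le s^2/4.$$
It follows that $\sqrt{\operatorname{Var}_\pi f}\le r+s/2$, and taking the supremum over $f$ gives $s\le2r$. Thus $C_P(\pi)\le64C_1^2C_P(\lambda)$. ∎

## Appendix B. Starting in the bulk: Proof of Corollary 13

Theorem 12 bounds $h\,w(\varepsilon)$. For the mixing time we use the standard coupling with the diffusion, as in Dalalyan and Karagulyan (2019).

Let $dY_t=-\nabla V(Y_t)dt+\sqrt2\,dB_t$ with $Y_0=X_0\sim\pi_0$, and drive $(X_n)$ by the increments of $B$. The diffusion is reversible and each coordinate has Dirichlet energy one. By the spectral theorem, $E|Y_t-Y_0|^2\le2td$.

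Put $e_n=\|X_n-Y_{nh}\|_{L^2}$. The map $I-h\nabla V$ is $(1-\alpha h)$-Lipschitz and the gradient noise is conditionally centered, so
$$e_{n+1}\le\sqrt{(1-\alpha h)^2e_n^2+h^2\Sigma^2}+hL\sqrt{2hd}.$$
By induction,
$$e_n\le\delta:=\Sigma\sqrt{h/\alpha}+(L/\alpha)\sqrt{2hd}=o(\sqrt d).$$
Letting $n\to\infty$ shows that the means $m$ of $\pi$ and $m_0$ of $\pi_0$ satisfy $|m-m_0|\le\delta$.

Let $v=E|Y_0-m_0|^2$. Integration by parts gives $E|\nabla V(Y_0)|^2\le Ld$ and
$$d=E\langle\nabla V(Y_0),Y_0-m_0\rangle\le\sqrt{Ldv},$$
so $v\ge d/L$. Jensen's inequality for the sum of the spectral measures of the coordinates gives
$$E\big|E[Y_t\mid Y_0]-m_0\big|^2\ge ve^{-2td/v}\ge(d/L)e^{-2Lt}.$$

Fix $t>0$ and let $n=\lfloor t/h\rfloor$. By the preceding bounds, the 1-Lipschitz function $\psi(x)=|E[X_n\mid X_0=x]-m|$ satisfies
$$\|\psi\|_{L^2(\pi_0)}\ge\sqrt{d/L}\,e^{-Lt}-2\delta\longrightarrow\infty.$$
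Its variance under $\pi_0$ is at most $1/\alpha$, by the Poincaré inequality for strongly log-concave measures. So $\psi\to\infty$ in probability.

If $t_{\rm mix}\le n$ for the starting point $x$, then (8) and the spread bound in the proof of Theorem 12 give
$$\psi(x)\le W(P^n(x,\cdot),\pi)=O(\sqrt{\rho/\alpha})=O(1).$$
This event therefore has probability tending to zero. Since $t$ was arbitrary, $h\,t_{\rm mix}\to\infty$ in probability. ∎
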